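\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Ex}{Example}[section]
\newtheorem{Ass}{Assumption}[section]
\newcommand{\HH}{\mathbb H}
\newcommand{\UU}{\mathbb U}
\newcommand{\BB}{\mathbb B}
\newcommand{\EE}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\RL}{{}^R\mathrm D_{0,t}^{\alpha}}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title[Robust controllability of hemivariational inequalities]{Generic Uniqueness and Robust Approximate Controllability for Fractional Order Hemivariational Inequalities}
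\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Hemivariational inequalities; approximate controllability; generic uniqueness; Riemann--Liouville derivative; nonlocal conditions; dither}
\subjclass[2020]{34G25, 34A08, 49J52, 93B05}

\begin{abstract}
A nonmonotone hemivariational inequality can have many solutions for one control, and the known controllability theorems bring only one of them near the target. We prove that a single smooth open-loop control can bring all of them there if and only if the linear part is approximately controllable. This holds for Riemann--Liouville systems of order $0<\alpha\le1$ with a compact solution operator, a nonresonant nonlocal condition, and a bounded Clarke subdifferential that is single-valued outside a Haar null set. For the Cauchy problem with linear growth, we prove that a Baire generic continuous additive perturbation makes the solution unique, and that every unperturbed solution is a limit of such unique solutions. No monotonicity, modulus of continuity or trace condition is needed. In particular, this covers the heat equation in every dimension with an arbitrary continuous drift of linear growth. Both results rest on a dimension-free averaging lemma.
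\end{abstract}
\maketitle

\section{\textbf{Introduction}}

Hemivariational inequalities, which go back to Panagiotopoulos \cite{Pan}, describe forces derived from energies that are neither smooth nor convex. Their solutions exist under weak hypotheses. Uniqueness is usually obtained from a relaxed monotonicity condition \cite{MOS}, which excludes many discontinuous laws, and it can fail without that condition. Fractional time derivatives add memory to these models \cite{KST}, and nonlocal initial conditions allow the data to involve several observation times.

Approximate controllability of evolution hemivariational inequalities was studied by Liu, Li and Motreanu \cite{LLM}, and that of Riemann--Liouville systems by Liu and Li \cite{LL}. Gupta and Dabas \cite{GD}, whose paper is our starting point, combine the two settings with a multi-point nonlocal condition. Recent results in Banach spaces are due to Jindal, Arora and Mohan \cite{JAM}. For inclusions, this literature constructs a control and a trajectory together, as a fixed point. The conclusion is that \emph{some} solution for that control ends near the target. For example, the scalar inclusion
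\[
\RL x\in u+\partial|x|
\]
with zero initial datum is steered to $0$, in this sense, by $u=0$. The same control also produces the solutions $\pm t^\alpha/\Gamma(1+\alpha)$, and whoever applies it has no say in which one occurs. We ask whether one control can steer \emph{every} solution.

This requires an additive input that suppresses nonuniqueness. In finite dimensions, almost every Brownian path does so for a bounded measurable drift, by a theorem of Davie \cite{Davie}. Galeati and Gubinelli \cite{GG} prove such results for prevalent continuous paths. In Hilbert space, Da Prato, Flandoli, Priola and R\"ockner \cite{DFPR} treat bounded measurable drifts for almost every initial state, under a trace condition which for the heat equation means dimension one. Anzeletti, Butkovsky, Gerencs\'er and Shaposhnikov \cite{ABGS} reach dimensions $d\le7$ for drifts with a sufficiently large H\"older exponent; see also \cite{ABOS}. These results use a noise fixed in advance and acting in all directions, whereas a control may be a single scalar function. The classical generic uniqueness theorem of Lasota and Yorke \cite{LY} perturbs the nonlinearity itself, which a controller cannot do.

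Let $\HH$ be a real separable Hilbert space, $\UU$ a real Hilbert space, $J=[0,b]$ and $0<\alpha\le1$. We consider
\begin{equation}\label{P}
\begin{cases}
\langle-\RL x(t)+Ax(t)+Bu(t),v\rangle+F^0(t,x(t);v)\ge0,\quad t\in J,\ v\in\HH,\\
\mathrm I_{0,t}^{1-\alpha}x(t)|_{t=0}=x_0+\sum_{k=1}^mc_kx(t_k).
\end{cases}
\end{equation}
Here $A$ generates a bounded $C_0$-semigroup $\T$, the operator $B:\UU\to\HH$ is bounded, $F(t,\cdot)$ is locally Lipschitz, $c_k\in\mathbb R$ and $0<t_1<\dots<t_m<b$. The case $m=0$ is the Cauchy problem. We prove two theorems.

\begin{enumerate}
\item For the Cauchy problem, a dense $G_\delta$ set of continuous additive perturbations gives exactly one solution. Every unperturbed solution, however unstable, is a limit of these unique solutions (Theorem \ref{generic}).
\item If $\partial F$ is bounded, the linear system is approximately controllable if and only if one open-loop control can confine all solutions of \eqref{P} to an arbitrarily thin tube passing near any finitely many prescribed states (Theorem \ref{robust}).
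\end{enumerate}

As in \cite{GD}, the solution operator is compact, but we need no rate of compactness. We remove the restriction $\alpha>1/2$ of \cite{GD} and replace its smallness condition on the $c_k$ by nonresonance. We add one hypothesis, essential smoothness of $F$ in the sense of Borwein and Moors \cite{BM}. It holds for all sums and differences of Clarke regular functions, and both theorems are false without it. To our knowledge, both theorems are new in infinite dimensions even for $\alpha=1$ and a continuous single-valued drift. The first concerns Baire category, so it does not imply the almost sure results quoted above.

The main new ingredient is Lemma \ref{average}. A field bounded by $L$ can be averaged over shifts of size $r$ so that its oscillation on a given compact set of diameter $\rho$ is at most $25L\rho/r$, whatever the dimension. The averaging measure depends on the field and is found by minimax. The other tools are classical. Smoothing a nonlinearity by a fast signal is the dither method \cite{ZS}, and we realize measures by chattering \cite{Warga}. The variance bound in the lemma is Hoeffding's projection argument \cite{Hoe}, and the use of convexity is in the spirit of Day's work on invariant means \cite{Day}.

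\section{\textbf{Preliminaries}}

Fix $q\in(1/\alpha,\infty)$ and let $p=q/(q-1)$. When $\alpha>1/2$ one may take $q=2$. We write $L^q=L^q(J,\HH)$, and $\BB_r$ for the open ball of radius $r$ about $0$ in $\HH$. The space $C_0$ of continuous $w:J\to\HH$ with $w(0)=0$ has the supremum norm $\|\cdot\|_\infty$. The space $C_{1-\alpha}$ consists of those $x$ for which $t^{1-\alpha}x(t)$ extends continuously to $J$, with norm $\|x\|_{1-\alpha}=\sup_t t^{1-\alpha}\|x(t)\|$. A family of functions is \emph{dominated} if their norms are bounded a.e.\ by one element of $L^q(J,\mathbb R)$.

For a Polish space $X$, we give $J\times X$ the product of the Lebesgue and Borel $\sigma$-algebras. A measurable subset of $J\times X$ has a measurable projection on $J$ and admits a measurable selection over that projection \cite[Theorems III.22, III.23]{CV}. We also use the Kakutani--Fan--Glicksberg theorem \cite{Gl}: a multivalued self-map of a nonempty compact convex set in a Hausdorff locally convex space has a fixed point if its graph is closed and its values are nonempty and convex.

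\begin{Def}[\cite{KST,Clarke}]
For $\beta>0$ put $\mathrm I_{0,t}^\beta x(t)=\Gamma(\beta)^{-1}\int_0^t(t-s)^{\beta-1}x(s)\dd s$, and let $\mathrm I^0_{0,t}$ be the identity. The Riemann--Liouville derivative is $\RL=\frac{\mathrm d}{\mathrm dt}\mathrm I_{0,t}^{1-\alpha}$. For a locally Lipschitz $h:\HH\to\mathbb R$, put
\[
h^0(x;e)=\limsup_{z\to x,\ s\downarrow0}\frac{h(z+se)-h(z)}s,\qquad
\partial h(x)=\{\zeta:\langle\zeta,e\rangle\le h^0(x;e)\text{ for all }e\}.
\]
\end{Def}

The set $\partial h(x)$ is nonempty, bounded, closed and convex. Its support function is $h^0(x;\cdot)$, which is upper semicontinuous (u.s.c.) in $x$.

\begin{Def}[\cite{BL,BM}]
A Borel set $N\subset\HH$ is \emph{Haar null} if there is a Borel probability measure $\gamma$, called a test measure, that vanishes on every translate of $N$. A locally Lipschitz $h$ is \emph{essentially smooth} if $\partial h$ is a singleton outside a Haar null set.
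\end{Def}

By restriction, normalization and translation, a test measure can be concentrated on any given ball $\BB_r$. Countable unions of Haar null sets are Haar null, and locally Lipschitz functions are G\^ateaux differentiable outside a Haar null set \cite[Chapter 6]{BL}. A Clarke regular function has a singleton subdifferential wherever it is G\^ateaux differentiable. Hence all linear combinations of regular functions, in particular of continuous convex and $C^1$ functions, are essentially smooth.

By the definition of $\partial F$, the inequality in \eqref{P} is the inclusion
\begin{equation}\label{P2}
\RL x(t)\in Ax(t)+Bu(t)+\Phi(t,x(t)),\qquad \Phi=\partial F.
\end{equation}
For measurable $x:J\to\HH$ let
\[
S(x)=\{f\in L^q: f(t)\in\Phi(t,x(t))\text{ a.e.}\}.
\]
Put $\T_1=\T$ and, for $\alpha<1$, $\T_\alpha(t)=\alpha\int_0^\infty\theta\xi_\alpha(\theta)\T(t^\alpha\theta)\dd\theta$, where $\xi_\alpha$ is the Wright probability density. Define
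\[
P(t)=t^{\alpha-1}\T_\alpha(t),\qquad (\V f)(t)=\int_0^tP(t-s)f(s)\dd s .
\]
The family $\T_\alpha$ is strongly continuous and, with $M=\sup_t\|\T(t)\|$,
\begin{equation}\label{laplace}
\|P(t)\|\le\frac{Mt^{\alpha-1}}{\Gamma(\alpha)},\qquad
\int_0^\infty e^{-\lambda t}P(t)\dd t=(\lambda^\alpha-A)^{-1}\quad(\lambda>0);
\end{equation}
see \cite{LL,ZJ}. Thus $\|P\|_p=(\int_0^b\|P(t)\|^p\dd t)^{1/p}$ is finite, and
\begin{equation}\label{holder}
\|(\V f)(t)\|\le\|P\|_p\Big(\int_0^t\|f(s)\|^q\dd s\Big)^{1/q}.
\end{equation}

\begin{Def}
Let $u\in L^q(J,\UU)$. A \emph{mild solution} of \eqref{P} is a function $x\in C_{1-\alpha}$ such that, for some $f\in S(x)$,
\[
x=P(\cdot)\Big(x_0+\sum_{k=1}^mc_kx(t_k)\Big)+\V(Bu+f).
\]
\end{Def}

\begin{Ass}\label{nonres}
With $Q=\sum_{k=1}^mc_kP(t_k)$, the operator $I-Q$ has a bounded inverse $\mathcal O$.
\end{Ass}

This is automatic for $m=0$. It also follows from the condition $\sum|c_k|t_k^{\alpha-1}<\Gamma(\alpha)/M$ of \cite{GD}. Solving for the initial value, we see that the mild solutions are exactly the functions
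\begin{equation}\label{green}
x=x^u+\G f\quad\text{with }f\in S(x),
\end{equation}
where
\[
\G f=\V f+P(\cdot)\mathcal O\sum_{k=1}^mc_k(\V f)(t_k),\qquad x^u=P(\cdot)\mathcal Ox_0+\G Bu .
\]
Here $\G$ is the Green operator of \cite{GD}, and $x^u$ solves the \emph{linear system}, that is, \eqref{P} with $F=0$.

\begin{lem}\label{kernel}
\textup{(i)} If $\alpha<1$, then $P$ is real analytic on $(0,\infty)$ in the operator norm.

\textup{(ii)} Suppose that $P(t)$ is compact for $t>0$. Then $\V:L^q\to C_0$ is compact, and $\|\V(I-\Pi)\|$ can be made arbitrarily small by choosing a finite rank orthogonal projection $\Pi$ of $\HH$. Under Assumption \ref{nonres}, the same holds for $\G:L^q\to C_{1-\alpha}$.
\end{lem}

\begin{proof}
(i) Complexify $\HH$ and choose $\pi/2<\vartheta<\min\{\pi,\pi/(2\alpha)\}$. On the sector $|\arg\lambda|\le\vartheta$, $\lambda\ne0$, the function $(\lambda^\alpha-A)^{-1}$ is holomorphic and bounded by $C|\lambda|^{-\alpha}$. Laplace inversion along the boundary of this sector extends $P$ holomorphically to $|\arg t|<\vartheta-\pi/2$.

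(ii) The function $P$ is norm continuous on $(0,b]$, by (i) or, if $\alpha=1$, by compactness of the semigroup. It is therefore a limit in $\|\cdot\|_p$ of finite sums $\sum\phi_i(t)R_i$ with $\phi_i\in C^1(J)$ and $R_i$ of finite rank. For such kernels compactness follows from the Arzel\`a--Ascoli theorem, and a suitable $\Pi$ gives $R_i(I-\Pi)=0$ for all $i$. Now use \eqref{holder}. Finally, $\G$ is $\V$ followed by a bounded operator from $C_0$ to $C_{1-\alpha}$.
\end{proof}

\begin{Def}\label{defrobust}
System \eqref{P} is \emph{approximately controllable} if the values $x(b)$, over all controls and all mild solutions, are dense in $\HH$. It is \emph{robustly approximately controllable} if, for every finite set $\Xi\subset(0,b]$, all $z_\tau\in\HH$ $(\tau\in\Xi)$ and every $\eps>0$, there is $u\in C_c^\infty((0,b),\UU)$ for which mild solutions exist and all mild solutions $x,\tilde x$ satisfy
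\[
\max_{\tau\in\Xi}\|x(\tau)-z_\tau\|<\eps,\qquad\|x-\tilde x\|_{1-\alpha}<\eps .
\]
\end{Def}

\section{\textbf{Existence and Generic Uniqueness of Mild Solution}}

The following hypotheses are in force in this section and the next.

\begin{Ass}\label{main}
\leavevmode
\begin{enumerate}
\item[(H1)] $\T_\alpha(t)$ is compact for $t>0$.
\item[(H2)] $F(t,x)$ is measurable in $t$ and locally Lipschitz in $x$.
\item[(H3)] There are $\ell\in L^q(J,\mathbb R)$ and $\kappa\ge0$ with $\|\zeta\|\le\ell(t)+\kappa\|x\|$ for all $\zeta\in\partial F(t,x)$.
\item[(H4)] $F(t,\cdot)$ is essentially smooth.
\end{enumerate}
\end{Ass}

Exceptional null sets of times are removed by setting $F=0$ there, and we take $\ell\ge1$. The gradient structure plays no role beyond the following properties.

\begin{Def}
Let $\Phi(t,x)\subset\HH$ be nonempty, bounded, closed and convex, with support function $\sigma(t,x;e)$. Let $N_t$ be the set of $x$ where $\Phi(t,x)$ is not a singleton. We call $\Phi$ \emph{admissible} if:
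\begin{enumerate}
\item[(A1)] for each $e$, $\sigma(t,x;e)$ is measurable in $(t,x)$ and u.s.c.\ in $x$;
\item[(A2)] $\Phi$ satisfies the growth bound in (H3);
\item[(A3)] each $N_t$ is Haar null;
\item[(A4)] $\sigma(t,x;e)\le\sup\{\sigma(t,z;e):z\in(x+\BB_r)\setminus N_t\}$ for all $t,x,e$ and $r>0$.
\end{enumerate}
\end{Def}

Fix a countable dense set $\mathcal D\subset\HH$. Since $\sigma$ is continuous in $e$, it is jointly measurable. So is the set
\[
\{(t,x):x\in N_t\}=\bigcup_{e\in\mathcal D}\{(t,x):\sigma(t,x;e)+\sigma(t,x;-e)>0\}.
\]
Every single-valued Carath\'eodory map with the growth (H3) is admissible. For subdifferentials, (A4) is a form of Thibault's formula \cite{Th}, and we include the proof.

\begin{lem}
Under \textup{(H2)--(H4)}, $\partial F$ is admissible.
\end{lem}

\begin{proof}
In the definition of $F^0$ one may restrict $z$ to $\mathcal D$ and $s$ to the rationals. This gives measurability, so only (A4) needs proof. Let $\lambda$ be the supremum in (A4). Take $\|z-x\|<r/3$, $s>0$ with $s\|e\|<r/3$, and a test measure $\gamma$ for $N_t$ on $\BB_\delta$, where $\delta<r/3$. By Fubini's theorem there is $a\in\BB_\delta$ such that $z+a+\tau e\notin N_t$ for a.e.\ $\tau\in[0,s]$. Integration along this segment gives
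\[
F(t,z+a+se)-F(t,z+a)\le\lambda s .
\]
Let $\delta\to0$, divide by $s$, and take the upper limit as $z\to x$ and $s\downarrow0$.
\end{proof}

\emph{From now on $\Phi$ may be any admissible map in \eqref{P2}.} Measurable selection shows that $S(x)$ is nonempty whenever $x$ is measurable and $\kappa x\in L^q$.

\begin{lem}\label{closed}
If $x_n\to x$ in measure and the functions $f_n\in S(x_n)$ are dominated, then a subsequence of $(f_n)$ converges weakly in $L^q$ to an element of $S(x)$.
\end{lem}

\begin{proof}
Pass to a subsequence with $x_n\to x$ a.e.\ and $f_n\rightharpoonup f$. Fatou's lemma on arbitrary measurable subsets of $J$, together with (A1), gives
\[
\langle f(t),e\rangle\le\limsup_n\langle f_n(t),e\rangle\le\sigma(t,x(t);e)
\]
for a.e.\ $t$ and all $e\in\mathcal D$. Hence $f(t)\in\Phi(t,x(t))$ a.e.
\end{proof}

Let $\mathcal M_r$ be the countable set of probability measures with finite support in $\mathcal D\cap\BB_r$ and rational weights. In the next lemma $t$ is fixed and omitted.

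\begin{lem}[Dimension-free averaging]\label{average}
Let $L,\rho,r>0$. Let $K\subset\HH$ be nonempty and compact with $\diam K\le\rho$, and suppose that $\Phi$ is bounded by $L$ on $K+\BB_r$. For every finite rank orthogonal projection $\Pi$ there is $\mu\in\mathcal M_r$ such that
\begin{equation}\label{avg}
\int\big[\sigma(v+a;e)+\sigma(v'+a;-e)\big]\dd\mu(a)\le\frac{25L\rho}r
\end{equation}
for all $v,v'\in K$ and all $e\in\Pi\HH$ with $\|e\|\le1$.
\end{lem}

\begin{proof}
Let $Z$ be the compact set of these triples $(v,v',e)$, and let $g_a(v,v',e)$ be the integrand in \eqref{avg}. It is bounded by $2L$ in absolute value. It is u.s.c.\ on $\BB_r\times Z$, because on $K+\BB_r$ the function $\sigma$ is $L$-Lipschitz in $e$.

\smallskip\noindent\textbf{Step 1:} \emph{For every Borel probability measure $\pi$ on $Z$ there is $a\in\BB_r$ with $\int g_a\dd\pi\le24L\rho/r$.}

Let $\nu$ be the average of the two marginals of $\pi$ on $K$, and let $\bar v$ be its mean. Put
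\[
R=r/2,\qquad n=\lceil R^2/(4\rho^2)\rceil,\qquad\chi(y)=(1-\|y\|/R)_+ .
\]
Take independent random vectors $X_1,\dots,X_n$ such that each $\bar v+X_i$ has law $\nu$. They are centered and $\|X_i\|\le\rho$. The sum $Y=X_2+\dots+X_n$, which is zero if $n=1$, satisfies $\EE\|Y\|\le\rho\sqrt{n-1}\le R/2$. Therefore $\chi_0:=\EE\chi(Y)\ge1/2$.

Let $\gamma$ be a test measure for $N$ on $\BB_R$. Define a probability measure $\eta$ by
\[
\int h\dd\eta=\chi_0^{-1}\,\EE\Big[\chi(Y)\int h(Y+a)\dd\gamma(a)\Big].
\]
It is concentrated on $\BB_r$ and vanishes on all translates of $N$. Let $\phi(x)$ be the only element of $\Phi(x)$ for $x\in(K+\BB_r)\setminus N$, and let $\phi=0$ elsewhere. This is a Borel map bounded by $L$. Set
\[
\tilde\phi(x)=\int\phi(x+a)\dd\gamma(a),\qquad
\psi(v)=\chi_0^{-1}\,\EE\big[\chi(Y)\tilde\phi(v+Y)\big].
\]
Then $\int g_a(v,v',e)\dd\eta(a)=\langle\psi(v)-\psi(v'),e\rangle$ on $Z$. Consequently, for every $c\in\HH$,
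\begin{equation}\label{two}
\iint g_a\dd\pi\dd\eta(a)\le2\int\|\psi-c\|\dd\nu=2\,\EE\|\psi(\bar v+X_1)-c\| .
\end{equation}

Consider
\[
W=\chi(X_1+Y)\,\tilde\phi(\bar v+X_1+Y),\qquad W_i=\EE[W\mid X_i]-\EE W .
\]
The vector $W$ is bounded by $L$ and is a symmetric function of $X_1,\dots,X_n$. The $W_i$ are thus independent, centered and identically distributed, and $\EE\langle W,W_i\rangle=\EE\|W_i\|^2$. Hence
\[
0\le\EE\Big\|W-\sum_iW_i\Big\|^2=\EE\|W\|^2-n\,\EE\|W_1\|^2,
\]
and $\EE\|W_1\|\le L/\sqrt n\le2L\rho/R$. Since $\chi$ is $1/R$-Lipschitz, we also have
\[
\big\|\chi_0\,\psi(\bar v+X_1)-\EE[W\mid X_1]\big\|\le L\rho/R .
\]
With $c=\EE W/\chi_0$ we obtain $\EE\|\psi(\bar v+X_1)-c\|\le6L\rho/R$. The left side of \eqref{two} is therefore at most $24L\rho/r$, which proves Step 1.

\smallskip\noindent\textbf{Step 2:} \emph{One measure works for all points of $Z$.}

Fix $\lambda$ strictly between $24L\rho/r$ and $25L\rho/r$. By Fatou's lemma, $a\mapsto\int g_a\dd\pi$ is u.s.c. So Step 1 shows that the sets
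\[
\Big\{\pi:\int g_a\dd\pi<\lambda\Big\},\qquad a\in\mathcal D\cap\BB_r,
\]
cover the weakly compact space of probability measures on $Z$. They are open because $g_a$ is u.s.c. Choose a finite subcover, indexed by $a_1,\dots,a_k$.

The convex set of all vectors $(\int g_{a_i}\dd\pi)_{i\le k}$ misses the open orthant $(\lambda,\infty)^k$. Separation gives weights $\theta_i\ge0$ with sum $1$ such that $\sum\theta_i\int g_{a_i}\dd\pi\le\lambda$ for every $\pi$. Taking Dirac masses, we get $\sum\theta_ig_{a_i}\le\lambda$ on $Z$. Sufficiently close rational weights give \eqref{avg}.
\end{proof}

We next realize these averages by functions of time.

\begin{lem}\label{dither}
Let $y:J\to\HH$ be measurable, $r>0$, and $\Pi$ a finite rank orthogonal projection. For $t\in(0,b]$ let $K_t\ni0$ be compact sets with measurable graph. Suppose that $\diam K_t\le\rho(t)$ and that $\Phi(t,\cdot)$ is bounded by $L(t)$ on $y(t)+K_t+\BB_r$, where $\rho>0$ is measurable and $0<L\in L^q(J,\mathbb R)$.

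Then there are measurable $a_n:J\to\BB_r$ with the following property. Suppose that, along a subsequence, measurable functions $v_n$ converge a.e.\ to $v$, and dominated functions
\[
f_n\in S(y+a_n+v_n),\qquad g_n\in S(y+a_n)
\]
converge weakly to $f$ and $g$. Then
\[
\|\Pi(f(t)-g(t))\|\le25L(t)\rho(t)/r\quad\text{for a.e.\ $t$ such that }v(t)\in K_t .
\]
\end{lem}

\begin{proof}
Enumerate $\mathcal M_r$. Let $\mu_t$ be the first measure satisfying \eqref{avg} for $\Phi(t,\cdot)$, the set $y(t)+K_t$ and the constants $L(t),\rho(t)$. For fixed $\mu$, the times at which \eqref{avg} fails form the projection of a measurable set. Hence $J_\mu=\{t:\mu_t=\mu\}$ is measurable.

For $\mu=\sum\theta_i\delta_{z_i}$, split $[0,1)$ into intervals of lengths $\theta_i$, and let $\chi_i$ be their indicators, extended with period $1$. Define $a_n(t)=\sum_i\chi_i(nt)z_i$ on $J_\mu$.

Fix $\mu$, a measurable set $J'\subset J_\mu$ on which $v(t)\in K_t$, and $e\in\Pi\HH$ with $\|e\|\le1$. Since there are finitely many $z_i$, (A1) gives
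\[
\big(\langle f_n,e\rangle-\sigma(t,y+a_n+v;e)\big)_+\to0\quad\text{a.e.\ on }J',
\]
and these functions are dominated on $J'$. Also $\chi_i(n\,\cdot)\to\theta_i$ weakly$^*$ in $L^\infty$. It follows that
\[
\int_{J'}\langle f,e\rangle\dd t\le\int_{J'}\int\sigma(t,y+v+a;e)\dd\mu(a)\dd t .
\]
In the same way,
\[
\int_{J'}\langle g,-e\rangle\dd t\le\int_{J'}\int\sigma(t,y+a;-e)\dd\mu(a)\dd t .
\]
Add the two inequalities and apply \eqref{avg} at the points $y(t)+v(t)$ and $y(t)$. The claim follows on varying $J'$, $\mu$, and $e$ in a countable dense set.
\end{proof}

For bounded measurable $y:J\to\HH$ define
\[
\omega(y)=\sup\{\|v\|_\infty:\ v=\V(f-g),\ f\in S(y+v),\ g\in S(y)\}.
\]
If an additive input makes $y$ a solution, then every other solution for that input lies within $\omega(y)$ of $y$.

We need an a priori bound. Fix $\beta>0$ with $(1+\kappa)\|P\|_p(q\beta)^{-1/q}\le1/2$, and put $|v|_\beta=\sup_te^{-\beta t}\|v(t)\|$. By \eqref{holder},
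\begin{equation}\label{apriori}
\|h(t)\|\le\ell'(t)+\kappa\|v(t)\|\ \text{a.e.}\quad\Longrightarrow\quad
|\V h|_\beta\le\|P\|_p\|\ell'\|_q+\tfrac12|v|_\beta .
\end{equation}

\begin{lem}\label{rigid}
\textup{(i)} If $y_n\to y$ in measure and $\sup_n\|y_n\|_\infty<\infty$, then $\limsup\omega(y_n)\le\omega(y)$.

\textup{(ii)} For every bounded measurable $y$ and all $r,\eps>0$, there is a measurable $a:J\to\BB_r$ with $\omega(y+a)<\eps$.
\end{lem}

\begin{proof}
Consider all triples $(v,f,g)$ in the definition of $\omega$, for all paths bounded by a number $R$. By \eqref{apriori} with $\ell'=2\ell+2\kappa R$, we have $\|v\|_\infty\le R'$ for a constant $R'$ depending only on $R$. Thus $f$ and $g$ are dominated by $L=\ell+\kappa(R+R')$. By Lemma \ref{kernel}, the functions $v$ form a relatively compact subset of $C_0$. Their values lie in a compact set $K$ with $0\in K\subset\overline{\BB}_{R'}$. Part (i) follows by passing to the limit in nearly maximizing triples, using Lemma \ref{closed}.

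For (ii), take $R=\|y\|_\infty+r$ and set
\[
\Lambda=50L/r,\qquad\vartheta(t)=\delta\exp\Big(\beta\int_0^t\Lambda(s)^q\dd s\Big),
\]
where $\delta>0$ is so small that $\vartheta(b)<\eps/2$. Since $(\vartheta^q)'=q\beta\Lambda^q\vartheta^q$,
\begin{equation}\label{barrier}
\|P\|_p\Big(\int_0^t\Lambda^q\vartheta^q\dd s\Big)^{1/q}\le\tfrac12\vartheta(t).
\end{equation}
Now choose $\Pi$ with $2\|\V(I-\Pi)\|\,\|L\|_q\le\delta/4$. This order of choices is possible because the constant in Lemma \ref{average} does not depend on $\Pi$. Let $(a_n)$ be given by Lemma \ref{dither} for $K_t=K\cap\overline{\BB}_{\vartheta(t)}$ and $\rho=2\vartheta$.

Suppose that $\omega(y+a_n)\ge\eps$ for all $n$, and choose corresponding triples with $\|v_n\|_\infty\ge\eps/2$. Along a subsequence, $f_n\rightharpoonup f$, $g_n\rightharpoonup g$ and $v_n\to v=\V(f-g)$ uniformly. Since $v(0)=0$ and $\|v\|_\infty>\vartheta(b)$, there is a first time $t_*>0$ with $\|v(t_*)\|=\vartheta(t_*)$. Before $t_*$ we have $v(t)\in K_t$, so $\|\Pi(f-g)\|\le\Lambda\vartheta$ a.e.\ on $[0,t_*]$. By \eqref{holder} and \eqref{barrier},
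\[
\vartheta(t_*)=\|v(t_*)\|\le\tfrac12\vartheta(t_*)+\tfrac14\delta<\vartheta(t_*),
\]
a contradiction.
\end{proof}

Fix a measurable $z:J\to\HH$ with $\kappa z\in L^q$. For $w\in C_0$, let $\Sigma(w)\subset z+C_0$ be the set of solutions of
\begin{equation}\label{pert}
x=z+w+\V f,\qquad f\in S(x).
\end{equation}
For $z=P(\cdot)x_0+\V Bu$, this is the Cauchy problem for \eqref{P} with the additive perturbation $w$, which takes the place of the stochastic convolution in \cite{ABGS,DFPR}. This $z$ is allowed if $\kappa=0$, if $x_0=0$, or if $(1-\alpha)q<1$. The last case includes $\alpha>1/2$, $q=2$.

\begin{theorem}\label{generic}
Let Assumption \ref{main} hold, or more generally let \textup{(H1)} hold and $\Phi$ be admissible.
\begin{enumerate}
\item[(i)] Each $\Sigma(w)$ is nonempty. If $w_n\to w$ in $C_0$ and $x_n\in\Sigma(w_n)$, then a subsequence of $(x_n)$ converges uniformly to an element of $\Sigma(w)$.
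\item[(ii)] The set $\mathcal W$ of those $w$ for which \eqref{pert} has exactly one solution is a dense $G_\delta$ subset of $C_0$.
\item[(iii)] For every $w_0\in C_0$, every $y\in\Sigma(w_0)$ and every $\eps>0$, there is $w\in\mathcal W$ with $\|w-w_0\|_\infty<\eps$ whose solution $x$ satisfies $\|x-y\|_\infty<\eps$.
\end{enumerate}
\end{theorem}

By (i), the solution also depends continuously on the perturbation at every point of $\mathcal W$.

\begin{proof}
The map $(t,x)\mapsto\Phi(t,z(t)+x)$ is admissible, so we may assume $z=0$.

\smallskip\noindent\textbf{Step 1:} \emph{Proof of} (i).

Put $R=2(\|w\|_\infty+\|P\|_p\|\ell\|_q)$. By \eqref{apriori}, the map $f\mapsto S(w+\V f)$ sends
\[
\{f\in L^q:\|f(t)\|\le\ell(t)+\kappa Re^{\beta t}\text{ a.e.}\}
\]
into itself. This convex set is compact and metrizable in the weak topology. The map has nonempty convex values, and its graph is closed by Lemmas \ref{kernel} and \ref{closed}. A fixed point gives a solution. By \eqref{apriori}, every solution satisfies $|x|_\beta\le R$, so the same two lemmas give the second assertion.

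\smallskip
Now fix $\eps>0$ and a solution $y=w_0+\V f_0$ with $f_0\in S(y)$. For bounded measurable $x$ put
\[
\Theta(x)=\sup_{g\in S(x)}\|\V(g-f_0)\|_\infty .
\]
By Lemmas \ref{kernel} and \ref{closed}, $\Theta$ has the semicontinuity property stated for $\omega$ in Lemma \ref{rigid}(i).

\smallskip\noindent\textbf{Step 2:} \emph{There is a measurable $a:J\to\BB_\eps$ with $\Theta(y+a)<\eps$.}

Consider the measurable $a:J\to\BB_\eps$ such that $y(t)+a(t)\notin N_t$ a.e. For each of them $S(y+a)$ has a single element $g^a$. Let $\mathcal F$ be the bounded set of all these elements. Given $e\in L^p(J,\HH)$ and $\delta>0$, (A4) and measurable selection give such an $a$ with
\[
\langle g^a(t),e(t)\rangle\ge\sigma(t,y(t);e(t))-\delta\ge\langle f_0(t),e(t)\rangle-\delta\quad\text{a.e.}
\]
By the Hahn--Banach theorem, $f_0$ lies in the closed convex hull of $\mathcal F$.

The set $\mathcal F$ is stable under pasting along finite measurable partitions of $J$. The periodic partitions used in Lemma \ref{dither} then show that every convex combination of its elements lies in its weak closure. Hence $f_0$ lies in that weak closure. Since $\V$ is compact, some $g^a$ satisfies $\|\V(g^a-f_0)\|_\infty<\eps$.

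\smallskip\noindent\textbf{Step 3:} \emph{There is $w\in C_0$ with $\|w-w_0\|_\infty<3\eps$ and $\|x-y\|_\infty<3\eps$ for all $x\in\Sigma(w)$.}

Choose $r\in(0,\eps)$ so small that $\Theta(y+a+a')<\eps$ for all measurable $a':J\to\BB_r$. By Lemma \ref{rigid}(ii), one such $a'$ has $\omega(y+a+a')<\eps$. The function $a+a'$ is a limit in measure of elements of $C_0$ of norm at most $2\eps$. By semicontinuity there is therefore $\hat y\in C_0$ with
\[
\|\hat y-y\|_\infty\le2\eps,\qquad\Theta(\hat y)<\eps,\qquad\omega(\hat y)<\eps .
\]
Take $g\in S(\hat y)$ and put $w=\hat y-\V g$. Then $w-w_0=\hat y-y-\V(g-f_0)$ has norm less than $3\eps$. If $x=w+\V f$ with $f\in S(x)$, then $x-\hat y=\V(f-g)$. Hence $\|x-\hat y\|_\infty\le\omega(\hat y)<\eps$.

\smallskip\noindent\textbf{Step 4:} \emph{Proof of} (ii) \emph{and} (iii).

The sets $\{w:\diam\Sigma(w)<1/k\}$ are open by (i) and dense by Step 3. Their intersection is $\mathcal W$, so Baire's theorem gives (ii). The set of $w$ with the two properties in Step 3 is nonempty, and it is open by (i). It therefore meets $\mathcal W$, which gives (iii).
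\end{proof}

An ordinary force $h$ added to \eqref{P2} corresponds to $w=\V h$. Such forces suffice to enforce any chosen solution approximately.

\begin{cor}
For every $y\in\Sigma(0)$ and $\eps>0$ there is $h\in C_c^\infty((0,b),\HH)$ such that $\|\V h\|_\infty<\eps$ and $\|x-y\|_\infty<\eps$ for all $x\in\Sigma(\V h)$.
\end{cor}

\begin{proof}
By Theorem \ref{generic}, the perturbations with these two properties form a nonempty open set. It suffices to show that $\V$ has dense range in $C_0$. For $\zeta\in D(A)$ and integers $k\ge1$, \eqref{laplace} gives
\[
t^k\zeta=\V\Big[\frac{k!}{\Gamma(k+1-\alpha)}t^{k-\alpha}\zeta-t^kA\zeta\Big],
\]
and these functions span a dense subspace.
\end{proof}

\section{\textbf{Approximate Controllability Results}}

We return to the nonlocal problem. The averaging must now be produced through $B$, which may have rank one.

\begin{Ass}\label{bounded}
Condition (H3) holds with $\kappa=0$. If $\alpha=1$, the semigroup $\T$ is analytic.
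\end{Ass}

In particular $P$ is analytic on $(0,\infty)$ for every $\alpha$. Consider the observability condition
\begin{equation}\label{UC}
B^*P(t)^*\zeta=0\ \text{ for all }t>0\quad\Longrightarrow\quad\zeta=0 .
\end{equation}
By \eqref{laplace} and uniqueness of Laplace transforms, $B^*P(\cdot)^*\zeta$ vanishes identically if and only if $B^*\T(\cdot)^*\zeta$ does. So \eqref{UC} does not depend on $\alpha$. We first show that it lets the linear system follow any path in measure.

\begin{lem}\label{track}
Suppose that Assumptions \ref{nonres} and \ref{bounded} and condition \eqref{UC} hold. Let $a:J\to\HH$ be measurable, $\Xi\subset(0,b]$ finite, and $z_\tau\in\HH$ for $\tau\in\Xi$. There are $u_n\in C_c^\infty((0,b),\UU)$ such that $x^{u_n}\to a$ in measure and $x^{u_n}(\tau)\to z_\tau$ for all $\tau\in\Xi$.
\end{lem}

\begin{proof}
Enlarge $\Xi$ so that it contains every $t_k$, with arbitrary new targets.

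\smallskip\noindent\textbf{Claim:} \emph{If $C\subset J$ is compact and nowhere dense, then the map
\[
u\mapsto\big((\V Bu)|_C,\ ((\V Bu)(\tau))_{\tau\in\Xi}\big)
\]
from $C_c^\infty((0,b),\UU)$ to $L^2(C,\HH)\times\HH^\Xi$ has dense range.}

Let $(g,(\zeta_\tau))$ be orthogonal to the range, and extend $g$ by zero. For $d\in(0,b]$ and $s<d$ put
\[
\Psi_d(s)=\int_d^bB^*P(t-s)^*g(t)\dd t+\sum_{\tau\in\Xi,\ \tau\ge d}B^*P(\tau-s)^*\zeta_\tau .
\]
This function is analytic in $s\in(-\infty,d)$. Orthogonality says that
\[
\int_s^bB^*P(t-s)^*g(t)\dd t+\sum_{\tau>s}B^*P(\tau-s)^*\zeta_\tau=0\quad\text{for a.e.\ }s\in(0,b).
\]
If $d\in(0,b)\setminus(C\cup\Xi)$, the left side equals $\Psi_d(s)$ for $s$ slightly below $d$. Hence $\Psi_d\equiv0$ for this dense set of $d$.

For fixed $s<0$, the function $d\mapsto\Psi_d(s)$ is left continuous, so it vanishes on $(0,b]$. Its jumps and its a.e.\ derivative vanish too. Thus, for all rational $s<0$,
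\[
B^*P(\tau-s)^*\zeta_\tau=0\quad(\tau\in\Xi),\qquad B^*P(t-s)^*g(t)=0\quad\text{for a.e.\ }t .
\]
Analyticity and \eqref{UC} give $\zeta_\tau=0$ and $g=0$. This proves the claim.

\smallskip
Put $\zeta=x_0+\sum c_kz_{t_k}$. The function $a-P(\cdot)\zeta$ is bounded on compact nowhere dense sets of measure arbitrarily close to $b$. The claim therefore gives $u_n$ such that $w_n=\V Bu_n$ tends to $a-P(\cdot)\zeta$ in measure and $w_n(\tau)\to z_\tau-P(\tau)\zeta$. Finally, $x^{u_n}=P(\cdot)\zeta_n+w_n$, where
\[
\zeta_n=\mathcal O\Big(x_0+\sum_kc_kw_n(t_k)\Big)\to\mathcal O(\zeta-Q\zeta)=\zeta.\qedhere
\]
\end{proof}

\begin{theorem}\label{robust}
Let Assumptions \ref{nonres}, \ref{main} and \ref{bounded} hold. Then \eqref{P} has a mild solution for every control, and the following are equivalent:
\begin{enumerate}
\item[(a)] condition \eqref{UC} holds;
\item[(b)] the linear system is approximately controllable;
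\item[(c)] system \eqref{P} is approximately controllable;
\item[(d)] system \eqref{P} is robustly approximately controllable.
\end{enumerate}
If they hold and $m=0$, then for any measurable $y:J\to\HH$ the control in Definition \ref{defrobust} can be chosen so that, in addition, every mild solution satisfies
\begin{equation}\label{follow}
\operatorname{meas}\{t\in J:\|x(t)-y(t)\|>\eps\}<\eps .
\end{equation}
The same is true with $\partial F$ replaced by any admissible $\Phi$ with $\kappa=0$.
\end{theorem}

\begin{proof}
For measurable $a:J\to\HH$ define
\[
\mathcal R(a)=\{\G f:f\in S(a+\G f)\}.
\]
By \eqref{green}, the set of mild solutions for the control $u$ is $x^u+\mathcal R(x^u)$. It is nonempty by the fixed point argument of Theorem \ref{generic}, applied on $\{f:\|f(t)\|\le\ell(t)\text{ a.e.}\}$.

Statement (b) is (c) for $F=0$, statement (a) does not involve $F$, and (d) implies (c). So for the equivalence it is enough to prove (a)$\Rightarrow$(d), which takes Steps 1 and 2, and (c)$\Rightarrow$(a).

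\smallskip\noindent\textbf{Step 1:} \emph{For every $\delta>0$ there are a measurable $a$ and $\bar v\in C_{1-\alpha}$ such that}
\begin{equation}\label{tube}
\|v-\bar v\|_{1-\alpha}<\delta\quad\text{for all }v\in\mathcal R(a).
\end{equation}

The nonlocal problem is not causal, so we replace the first exit argument of Lemma \ref{rigid} by a dither of large amplitude. By Lemma \ref{kernel}, there is a compact set $K\ni0$ containing $t^{1-\alpha}(\G f)(t)$ for all $t\in(0,b]$ and all $f$ dominated by $\ell$. Put
\[
K_t=t^{\alpha-1}K,\qquad\rho(t)=t^{\alpha-1}(1+\diam K).
\]
Choose $\Pi$, and then $r$ large, so that
\begin{equation}\label{choice}
2\|\G(I-\Pi)\|\,\|\ell\|_q+\|\G\|\,\big\|\ell\min\{2,25\rho/r\}\big\|_q<\delta .
\end{equation}
This is possible by dominated convergence. Take $(a_n)$ from Lemma \ref{dither} with $y=0$ and $L=\ell$, and fix $g_n\in S(a_n)$.

We claim that \eqref{tube} holds with $a=a_n$ and $\bar v=\G g_n$ for some $n$. Otherwise there are $f_n\in S(a_n+\G f_n)$ with $\|\G(f_n-g_n)\|_{1-\alpha}\ge\delta$. Pass to weak limits $f,g$ along a subsequence. By compactness, $\G f_n\to\G f$ in $C_{1-\alpha}$ and $\|\G(f-g)\|_{1-\alpha}\ge\delta$. Since $(\G f)(t)\in K_t$ for all $t>0$, Lemma \ref{dither} gives
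\[
\|\Pi(f-g)\|\le\ell\min\{2,25\rho/r\}\quad\text{a.e.}
\]
Then \eqref{choice} yields $\|\G(f-g)\|_{1-\alpha}<\delta$, a contradiction.

\smallskip\noindent\textbf{Step 2:} (a) \emph{implies} (d).

Take $a$ and $\bar v$ from Step 1. Lemma \ref{track} gives $u_n$ with $x^{u_n}\to a$ in measure and $x^{u_n}(\tau)\to z_\tau-\bar v(\tau)$ for $\tau\in\Xi$. By Lemmas \ref{kernel} and \ref{closed}, every sequence $v_n\in\mathcal R(x^{u_n})$ is relatively compact in $C_{1-\alpha}$, with all its limit points in $\mathcal R(a)$. Hence, for large $n$, \eqref{tube} holds with $x^{u_n}$ in place of $a$. For such $n$, all mild solutions $x,\tilde x$ for the control $u_n$ satisfy
\[
\|x-\tilde x\|_{1-\alpha}<2\delta,\qquad
\|x(\tau)-z_\tau\|\le\|x^{u_n}(\tau)+\bar v(\tau)-z_\tau\|+\tau^{\alpha-1}\delta .
\]
Choosing $\delta$ small and then $n$ large proves (d).

\smallskip\noindent\textbf{Step 3:} (c) \emph{implies} (a).

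Let $\HH_0$ be the closed span of the ranges of $\T(t)B$, $t\ge0$. Condition \eqref{UC} says that $\HH_0=\HH$. The space $\HH_0$ contains the range of $B$ and is invariant under $\T$, hence under $P$ and $Q$. On $\HH_0$, the operator $Q$ is compact and $I-Q$ is injective. The Fredholm alternative gives $\mathcal O\HH_0=\HH_0$. Therefore $(\G Bu)(b)\in\HH_0$ for every $u$.

By \eqref{green} and $\kappa=0$, all reachable states lie within a fixed distance of $\HH_0$. They can be dense only if $\HH_0=\HH$.

\smallskip\noindent\textbf{Step 4:} \emph{Proof of} \eqref{follow}.

Here $\G=\V$. After changing $y$ on a set of measure less than $\eps/2$, we may assume that it is bounded. Lemma \ref{rigid} gives $\hat y$ with $\|\hat y-y\|_\infty\le\delta$ and $\omega(\hat y)<\delta$. Choose $g\in S(\hat y)$, and put $\bar v=\V g$ and $a=\hat y-\bar v$. By the definition of $\omega$, \eqref{tube} holds in the supremum norm. Repeat Step 2 in that norm with this $a$ and $\bar v$. Every solution $x=x^{u_n}+v$ satisfies
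\[
x-y=(x^{u_n}-a)+(v-\bar v)+(\hat y-y).
\]
The first term tends to zero in measure, and for large $n$ the other two are each bounded by $\delta$. This gives \eqref{follow} for small $\delta$ and large $n$.
\end{proof}

\section{\textbf{Application}}

\begin{Ex}[One scalar control]
The heat conduction model of \cite{GD}, where $\alpha=3/4$, has the form
\begin{equation}\label{heat}
\begin{cases}
\RL x(t,y)-x_{yy}(t,y)\in\varphi(y)u(t)+\partial j(x(t,y)),\quad 0<y<\pi,\\
x(t,0)=x(t,\pi)=0,\\
\mathrm I_{0,t}^{1-\alpha}x(t,y)|_{t=0}=\sum_{k=1}^mc_kx(t_k,y).
\end{cases}
\end{equation}
Let $0<\alpha\le1$, $\varphi\in\HH=L^2(0,\pi)$ and $j(s)=\int_0^sh(\tau)\dd\tau$, where $h$ is bounded and continuous outside a Lebesgue null set $N_h$. The function $h$ may have infinitely many jumps of either sign.

Put $\Phi(x)=\{\zeta\in\HH:\zeta(y)\in\partial j(x(y))\text{ a.e.}\}$. This map is bounded, and its support function $\int_0^\pi j^0(x(y);e(y))\dd y$ is u.s.c.\ by Fatou's lemma. For any $x\in\HH$ and a.e.\ $s\in[0,1]$, Fubini's theorem gives $x(y)+s\notin N_h$ for a.e.\ $y$, and then $\Phi(x+s)$ is a singleton. So the uniform distribution on these constant functions is a test measure, and (A3) holds. For every $r>0$,
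\[
j^0(s;e)\le\sup\{h(s')e:|s'-s|<r,\ s'\notin N_h\},
\]
and measurable selection in $y$ gives (A4). Thus $\Phi$ is admissible.

The heat semigroup is compact and analytic, with eigenfunctions $e_n=\sqrt{2/\pi}\sin ny$. In terms of the Mittag-Leffler function, Assumption \ref{nonres} reads
\[
\sum_{k=1}^mc_kt_k^{\alpha-1}E_{\alpha,\alpha}(-n^2t_k^\alpha)\ne1\quad\text{for all }n\ge1 .
\]
Suppose that it holds. Since $B^*\T(t)^*\zeta=\sum e^{-n^2t}\langle\varphi,e_n\rangle\langle\zeta,e_n\rangle$, Theorem \ref{robust} shows that \eqref{heat} is robustly approximately controllable if and only if $\langle\varphi,e_n\rangle\ne0$ for every $n$.
\end{Ex}

\begin{Ex}[Every space dimension]
Let $\Omega\subset\mathbb R^d$ be a bounded domain, with $d$ arbitrary, and let $\Delta$ be the Dirichlet Laplacian on $\HH=L^2(\Omega)$. Fix $x_0\in\HH$ and any continuous map $f:\HH\to\HH$ of linear growth. By Theorem \ref{generic}, the equation
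\[
x(t)=e^{t\Delta}x_0+\int_0^te^{(t-s)\Delta}f(x(s))\dd s+w(t)
\]
has exactly one continuous solution for a dense $G_\delta$ set of $w\in C_0$.

The proof of that theorem uses only that $P$ is a Bochner $p$-integrable function with values in the compact operators. It therefore also applies to the wave equation with a displacement-dependent force, where $P(t)=(-\Delta)^{-1/2}\sin(t(-\Delta)^{1/2})$.
\end{Ex}

\begin{Ex}[Limits of the results]
\leavevmode

(i) \emph{Hypothesis \textup{(H4)} cannot be omitted.} Take a measurable $E\subset\mathbb R$ such that $E$ and its complement meet every interval in positive measure. The classical example $j(s)=\int_0^s(2\cdot\mathbf 1_E-1)\dd\tau$ has $\partial j\equiv[-1,1]$. For the scalar Cauchy problem $\RL x\in u+\partial j(x)$, the values $x(b)$ fill an interval of length $2b^\alpha/\Gamma(1+\alpha)$, whatever the control or perturbation. This system is approximately controllable, but not robustly so, and $\mathcal W$ is empty.

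(ii) \emph{Assumption \ref{nonres} cannot be omitted.} If it fails, compactness gives $\zeta\ne0$ with $Q\zeta=\zeta$. For $F=0$, any multiple of $P(\cdot)\zeta$ can be added to a solution. Every nonempty solution set is then unbounded.

(iii) \emph{Controls need not give exact uniqueness.} Consider
\[
\RL x_1=-x_2+u,\qquad\RL x_2\in x_1+\partial|x_2|,
\]
with zero initial datum and $m=0$. The hypotheses of Theorem \ref{robust} and condition \eqref{UC} hold. Given $u$, solve the linear system with $\partial|x_2|$ replaced by $\pm1$. Then $x_2=\mathrm I^\alpha_{0,t}(x_1\pm1)$, where $x_1$ is continuous and $x_1(0)=0$. So $\pm x_2>0$ on some interval $(0,s]$, and both choices solve the inclusion there. They extend to $J$ by the fixed point argument with $f$ held fixed on $[0,s]$. Thus every control admits at least two solutions, although the diameter of the solution set can be made arbitrarily small.
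\end{Ex}

\section{\textbf{Conclusion}}

For essentially smooth potentials with bounded subdifferential, nonuniqueness is no obstacle to open-loop approximate control of \eqref{P}. The linear condition that steers one solution also steers all solutions at once. For the Cauchy problem with linear growth, uniqueness is generic with respect to additive perturbations, and each solution can be approximately selected by an arbitrarily small one. The proofs use compactness and give no bound on the cost of the control. We leave open whether $\mathcal W$ is also prevalent, and whether Theorem \ref{generic} extends to Banach spaces, where the orthogonality used in Lemma \ref{average} is unavailable.

\end{document}
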